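# A Short Proof of a Corrected Convergence Theorem for Alternating-Projection Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asadi, Aziznejad, Amerimehr and Amini stated a convergence theorem for the alternating projection (AP) algorithm, with hypotheses on the singular value decomposition (SVD) of the target matrix. With square singular factors, these hypotheses allow no missing entry and the theorem is immediate. With the compact SVD, the theorem is false: we give a 3×3 counterexample. We therefore prove a corrected theorem, in which the bound on the coherence parameter is divided by √2 and the rank in that bound is replaced by 1. Neither change can be omitted, and √2 is the best constant. The proof is a few lines of matrix algebra and invokes no perturbation theorem.**

***Index Terms*—Alternating projection, index coding, linear convergence, matrix completion.**

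## I. Introduction

Suppose that a real $m\times n$ matrix $A$ of known rank $r\ge1$ is observed on a set $\Omega$ of positions. The AP algorithm fills the other positions with zeros. It then repeatedly truncates the matrix to rank $r$ and restores the observed entries. The question is when this process recovers $A$.

One motivation is index coding, where designing a short linear code amounts to completing a matrix with low rank [2]. Huang and El Rouayheb [3] applied AP to this problem. Asadi et al. [1, Theorem 1] then stated deterministic conditions for convergence to $A$, with an argument based on the Davis–Kahan and Weyl theorems.

A small example shows what can go wrong. Let

$$A=\begin{bmatrix}t&1&0\\1&0&1\\0&1&-t\end{bmatrix},\qquad t>0,\tag{1}$$

and hide the entries $(1,1)$ and $(3,3)$. Both $A$ and its zero-filled version have rank 2, so the algorithm never moves. Yet for small $t$, the compact SVD of $A$ satisfies every hypothesis of [1]. In that reading the theorem cannot be proved at full strength, and it has to be corrected first.

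Local convergence is known by other routes. Lewis and Malick [4] treat alternating projections on manifolds. For matrix completion, linear convergence near $A$ is shown in [5] and [6], the latter by differentiating the rank-$r$ projection. The closest result is that of Vu, Chunikhina and Raich [7]. It gives an explicit radius of convergence, using a remainder bound for the truncated SVD proved in a separate paper [8].

We make two contributions. The first is a short proof of convergence under a corrected form of the condition in [1]. It needs no eigenvalue gap estimate, derivative or expansion. The second is a pair of counterexamples showing that both corrections are needed. Two ideas in the proof are borrowed. Coupling a left and a right estimate is Wedin's device [9] (see also [10]), and splitting the error into tangent and normal parts is standard in matrix completion [11].

Section II fixes the notation, Section III states the convergence results, and Section IV gives the counterexamples. Section V concludes, and the Appendix contains the main proof.

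## II. Algorithm

Throughout, $\|\cdot\|$ is the Frobenius norm. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathcal P=\mathcal P_{\Omega^c}$ sets those inside $\Omega$ to zero. Let $\mathcal L_r$ keep the $r$ leading terms of an SVD, with ties broken arbitrarily. The iteration analyzed in [1] is

$$B_0=\mathcal P_\Omega(A),\qquad C_k=\mathcal P_\Omega(A)+\mathcal P(B_k),\qquad B_{k+1}=\mathcal L_r(C_k).\tag{2}$$

If $B=\mathcal L_r(C)$ and $R=C-B$, then orthogonality of the singular vectors gives

$$B=\Pi C,\qquad RB^T=0,\qquad R^TB=0,\tag{3}$$

where $\Pi$ is an orthogonal projector of rank $r$. The only other fact needed for the convergence proof is the Eckart–Young theorem [12]: $B$ is a nearest matrix to $C$ among those of rank at most $r$.

## III. Convergence Analysis

### A. The original statement

Write $A=U\Sigma V^T$. Let $\sigma$ and $\sigma_{\max}$ be the smallest and largest nonzero singular values of $A$, and put

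$$e=\|\mathcal P(A)\|,\qquad \theta=\frac e\sigma,\qquad f_s=1+\frac{(2\sigma_{\max}+e)\,e}{\sigma^2-e^2/s}.$$

Theorem 1 of [1] asserts that $B_k\to A$ under the hypotheses

- **H1:** $\|U^T\mathcal P(X)\|\le\alpha\|X\|$ for all $X$,
- **H2:** $\|\mathcal P(X)V\|\le\alpha\|X\|$ for all $X$,
- **H3:** $e<r\sigma^2$,

where

$$0<\alpha<1/f_r.\tag{4}$$

A negative denominator in $f_r$ would give $f_r<1-r\le0$. So (4) forces a positive denominator, $f_r\ge1$ and $\alpha<1$.

If $U$ is the square orthogonal factor, the assertion follows at once. H1 then says that the projector $\mathcal P$ has operator norm less than 1. Hence $\mathcal P=0$ and $B_k=A$ for all $k$.

The reading with content, and the one used in [1, (19)–(20)], is the **compact SVD**, in which $U$ and $V$ have $r$ columns and $\Sigma$ is invertible. We adopt it from now on.

### B. The corrected statement

**Theorem 1.** *Suppose that H1 and H2 hold and that*

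$$2\alpha^2+(1+\alpha)\theta<1.\tag{5}$$

*Then $\mu=\alpha(2\alpha+\theta)/(1-\theta)$ is less than 1, and*

$$\|B_{k+1}-A\|\le2e\mu^k\qquad(k\ge0).$$

The proof is in the Appendix. Condition (5) involves neither $r$ nor $\sigma_{\max}$. In the form used in [1], it gives the following.

**Corollary 1.** *Suppose that H1 and H2 hold and that $e<\sigma$. Then $B_k\to A$ linearly if either*

*(a) $\alpha<1/(\sqrt2 f_1)$, or*

*(b) $\alpha<1/f_1$ and $\alpha\le1/3$.*

*Proof.* Since $\theta<1$, condition (5) is equivalent to $\mu<1$. Also

$$f_1\ge\frac{1+2\theta}{1-\theta^2}\ge\frac1{1-\theta}.$$

In case (a) we have $\sqrt2\alpha<1-\theta$. Hence $2\alpha+\theta\le\sqrt2$ and $\mu\le\sqrt2\alpha f_1<1$.

In case (b), if $\theta\le\frac12$, the left side of (5) is at most $\frac89$. If $\theta>\frac12$, then $\alpha<\frac34(1-\theta)$, so $2\alpha+\theta\le\frac54$ and $\mu\le\frac{15}{16}$. □

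For comparison, [7, Theorem 1] gives convergence when $e<\lambda\sigma/c_1$. Here $\lambda$ is the spectral gap of the linearized iteration, and $c_1$ is a universal constant between $1+1/\sqrt2$ and $4(1+\sqrt2)$. That result applies whenever $\lambda>0$, so it covers cases that ours does not. From H1 and H2 one gets $\lambda\ge1-2\alpha^2$, and thus the radius $(1-2\alpha^2)\sigma/c_1$. Theorem 1 replaces $c_1$ in this radius by the smaller number $1+\alpha$.

## IV. Counterexamples

Two steps of the argument in [1] fail. Equation (23) there treats the leading singular projector of $C_k$ as if it fixed $A$. The passage to (28), which introduces the divisor $r$, uses a norm inequality in the wrong direction. We now show that the statement itself needs both changes made in Corollary 1(a). Nothing in this section is used to prove Theorem 1.

### A. The factor √2

The symmetric matrix (1) has eigenvalues $0$ and $\pm\sqrt{2+t^2}$, and its kernel is spanned by $z=(1,-t,-1)^T$. Thus $UU^T=VV^T=I-zz^T/(2+t^2)$, and

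$$\|U^T\mathcal P(X)\|^2=\|\mathcal P(X)V\|^2=\frac{1+t^2}{2+t^2}\,(X_{11}^2+X_{33}^2).$$

Moreover $e=\sqrt2\,t$, H3 holds, and $f_2=1+t^2+t\sqrt{4+2t^2}$.

Take $t=1/10$ and $\alpha=3/4$. Then H1 and H2 hold, and so does (4), because $f_2<1.22$. But $B_k=\mathcal P_\Omega(A)\ne A$ for all $k$. This disproves the original statement.

As $t\to0$, the least admissible $\alpha$ tends to $1/\sqrt2$, while $f_1\to1$ and $\theta\to0$. So neither the factor $\sqrt2$ in Corollary 1(a) nor the coefficient 2 in (5) can be lowered.

### B. The divisor r

The next result shows that no condition $\alpha<c/f_r$ with an absolute constant $c>0$ is sufficient.

**Proposition 1.** *For every $\alpha\in(0,1)$ there is an instance satisfying H1–H3 and $1\le f_r\le34$ for which $\|B_k-A\|\ge3$ for all $k$.*

*Proof.* Let $q$ be a large prime, and set

$$N=q^2+q+1,\qquad p=q^2/N,\qquad \gamma=(q+1)/\sqrt q,\qquad \eta=q^{-3/2}.$$

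Then $p\gamma\eta=1-p$. Let $J$ be the $N\times N$ all-ones matrix, and let $M$ be the incidence matrix of the projective plane of order $q$. This 0/1 matrix has row and column sums $q+1$ and satisfies $MM^T=qI+J$. Put

$$F=J/N,\qquad W=\big(M-(q+1)F\big)/\sqrt q,$$

so that $FW=WF=0$ and $WW^T=I-F$.

For $2\times2$ matrices $Y$ and $Z$, write $[Y,Z]=Y\otimes F+Z\otimes W$. Its SVD consists of one copy of the SVD of $Y$ and $N-1$ copies of that of $Z$. Hide the positions of the upper left $N\times N$ block at which $M$ vanishes. With $G=\operatorname{diag}(1,0)$, evaluating the hidden entries gives

$$\mathcal P[Y,Z]=p\,(Y_{11}-\gamma Z_{11})\,K,\qquad K=[G,-\eta G]=G\otimes\frac{J-M}{q^2}.\tag{6}$$

Note that $\|K\|=1/\sqrt p$.

*The instance.* Let $A=[-yy^T,zz^T]$, where $y=(\alpha,1)^T$, $z=(\xi,2)^T$, and $\xi>0$ solves $p(\alpha^2+\gamma\xi^2)=3$. Then $r=N$ and $\mathcal P(A)=-3K$. We have $\sigma=1+\alpha^2$, and as $q\to\infty$,

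$$\xi\to0,\qquad e\to3,\qquad\sigma_{\max}\to4,\qquad f_r\to1+\frac{33}{(1+\alpha^2)^2}.$$

So H3 and $1\le f_r\le34$ hold for large $q$. The first $N$ rows of $U$, and those of $V$, have operator norm $\max(\alpha/\|y\|,\xi/\|z\|)$, which is at most $\alpha$ for large $q$. This gives H1 and H2.

*The iterates.* We show by induction that $C_k=A+t_kK$ with $t_k\ge3$, starting from $t_0=3$. Writing $t=t_k$, we have $C_k=[Y,Z]$ with $Y=tG-yy^T$ and $Z=zz^T-t\eta G$. Their singular values satisfy

$$\sigma_1(Y)\ge t-\alpha^2>2,\qquad\sigma_2(Y)\le\|y\|^2<2,\qquad\sigma_1(Z)\ge4.$$

Each half-step of (2) is a nearest-point projection, so $\|C_k-B_{k+1}\|\le\|C_0-B_1\|\le e$. For large $q$ this forces $\sigma_2(Z)<2$, since otherwise truncation would discard at least $N-2$ singular values of size at least 2. Therefore

$$C_k-B_{k+1}=[Y',Z'],\qquad Y'=Y-\mathcal L_1(Y),\qquad Z'=Z-\mathcal L_1(Z).$$

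Now $C_{k+1}=C_k-\mathcal P[Y',Z']$ and $|Z'_{11}|\le\sigma_2(Z)\le t\eta$. By (6), $C_{k+1}=A+t_{k+1}K$ with

$$t_{k+1}=t-p\,(Y'_{11}-\gamma Z'_{11})\ge p\,\big(t+g(t)\big),\qquad g(t)=-Y'_{11}.$$

The matrix $Y$ has positive trace and determinant $-t$, so $Y'$ is its negative spectral part. Since $Y_{12}\ne0$, the corresponding eigenvector has a nonzero first coordinate. Thus $g$ is positive and continuous on $[3,\infty)$, and it does not depend on $q$.

It follows that $\inf_{t\ge3}(t+g(t))>3$. As $p\to1$, one sufficiently large $q$ gives $t_{k+1}\ge3$ at every step. Finally, $\|B_k-A\|\ge\|\mathcal P(B_k-A)\|=t_k\|K\|\ge3$. □

### C. Index coding instances

Neither (4) nor (5) can hold together with H1 and H2 for an index coding instance with $r<n$.

In such an instance $\mathcal P_\Omega(A)=I$ and $A$ is not diagonal. With $\Lambda=\operatorname{diag}(1,\dots,n)$, the matrix $X=\Lambda A-A\Lambda$ is nonzero and supported on $\Omega^c$. It also satisfies $(I-UU^T)X(I-VV^T)=0$. Hence

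$$\|X\|^2\le\|U^TX\|^2+\|XV\|^2\le2\alpha^2\|X\|^2.$$

So $\alpha\ge1/\sqrt2$, which excludes (5). Since $A=I+\mathcal P(A)$ is singular, we have $e\ge1$ and $\sigma\le1+e\le2e$. Condition (4) would then give $\alpha<(1+\theta)^{-2}\le4/9$, so it is excluded too.

## V. Conclusion

The convergence theorem of [1] is trivial for square singular factors and false for compact ones. It becomes true when its bound $1/f_r$ is replaced by $1/(\sqrt2f_1)$, and neither part of this replacement can be dropped. The corrected theorem follows from orthogonality and best approximation alone. It is a result about matrix completion, and nontrivial index coding instances require different hypotheses.

## Appendix

*Proof of Theorem 1.* Let $E_k=C_k-A=\mathcal P(B_k-A)$. We prove by induction that $\|E_k\|\le\mu^ke$. Equality holds for $k=0$.

Assume the bound for $k$, and abbreviate

$$E=E_k,\qquad B=B_{k+1},\qquad R=C_k-B,\qquad D=B-A=E-R.$$

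Since $A$ has rank $r$, best approximation gives $\|R\|\le\|E\|\le\theta\sigma$.

*Step 1: the error along $U$ and $V$.* Substitute $V=(B-D)^TU\Sigma^{-1}$ into $RV$, and $U=(B-D)V\Sigma^{-1}$ into $R^TU$. By (3) the terms containing $B$ vanish, so

$$DV=EV+R\,D^TU\,\Sigma^{-1},\qquad D^TU=E^TU+R^TDV\,\Sigma^{-1}.$$

Let $d=\max(\|DV\|,\|D^TU\|)$. Since $E=\mathcal P(E)$, H1 and H2 give $d\le\alpha\|E\|+\theta d$. That is,

$$d\le\frac{\alpha\|E\|}{1-\theta}.\tag{7}$$

*Step 2: the error on the missing entries.* Put $T=UU^T$. Because $D=\Pi(A+E)-A$ and $A(I-VV^T)=0$,

$$D=U(U^TD)+\big((I-T)DV\big)V^T+(I-T)\Pi E(I-VV^T).\tag{8}$$

Taking adjoints in H1 and H2 gives $\|\mathcal P(UY)\|\le\alpha\|Y\|$ and $\|\mathcal P(ZV^T)\|\le\alpha\|Z\|$ for all $Y$ and $Z$. After $\mathcal P$ is applied, each of the first two terms of (8) therefore has norm at most $\alpha d$.

For the third term, $\|(I-T)\Pi\|^2$ and $\|(I-\Pi)U\|^2$ both equal $r-\operatorname{tr}(T\Pi)$. Using $U=(B-D)V\Sigma^{-1}$ again, together with $(I-\Pi)B=0$, we get

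$$\|(I-T)\Pi\|=\|(I-\Pi)DV\Sigma^{-1}\|\le d/\sigma.$$

So the third term has norm at most $d\|E\|/\sigma\le\theta d$. With (7), this yields

$$\|E_{k+1}\|=\|\mathcal P(D)\|\le(2\alpha+\theta)\,d\le\mu\|E_k\|,$$

which completes the induction. Finally, $\|B_{k+1}-A\|\le\|E\|+\|R\|\le2e\mu^k$. □
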